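\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\de{{\rm d}}
\def\ind{{\mathbb I}}
\def\etot{\varepsilon_{\rm tot}}

\begin{document}

\title{Distributed Storage on a Line without Communication:\\
Droop Design and Performance Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a line network with random generation, storage of size $S$ and links of
capacity $C$ can jointly make the use of backup generation very small. The
Linear-Quadratic scheme of Kanoria, Montanari, Tse and Zhang achieves this by
coordinating distant nodes. We show that a superpolynomially small cost needs
no communication. Each node simply exports to its right neighbor at a rate that
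is exponential in its own state of charge. We work in continuous time, with
independent Brownian net generations of drift $\mu$ and variance $\sigma^2$.
For large $N=CS/\sigma^2$ and $0\le\mu\le CN^{-4}$, we prove that the cost of
this rule is $C\exp\{-\Theta(N/\Lambda^2)\}$, where
$\Lambda=\min\{N^{1/3},\log(C/\mu)\}$. The exponent thus has order $N^{1/3}$
without over-provisioning. With polynomially small over-provisioning, it is
within a factor $O(\log^2N)$ of the best exponent of any scheme. In contrast,
translation-invariant linear controllers of fixed range and order, charged for
violating the limits, have at least inverse-polynomial cost once $\mu/C$ is
below a fixed power of $1/N$. The analysis of the rule rests on matching tail
bounds for the endpoint slope of a directed polymer in a Brownian potential.
\end{abstract}

\section{Introduction}

A grid supplied by wind and sun can smooth its random input over time, using
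batteries, and over space, using transmission lines. Kanoria, Montanari, Tse
and Zhang \cite{KMTZ} found that the two resources reinforce each other
strongly. On a line network with balanced supply and demand, either one alone
reduces the use of backup generation only in inverse proportion to its size.
Together they reduce it exponentially in $\sqrt{CS}/\sigma$. The
Linear-Quadratic (LQ) scheme that achieves this has two demanding features.

\noindent{\bf Nonlocal.} The action of a node is a weighted sum of measurements
taken along the network. Without over-provisioning, the averaging length is
itself exponential in $\sqrt{CS}/\sigma$.

\noindent{\bf Tuned.} The weights depend on the mean or the variance of the net
generation.

When storage consists of many small devices, a more natural architecture is
\emph{droop control}, in which each device follows a fixed curve driven by one
local measurement. The purpose of this paper is to find out whether the joint
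gain from storage and transmission survives under that restriction.

Earlier work gives reasons both for doubt and for hope. Linear local feedback
is known to regulate long one-dimensional networks poorly \cite{BJMP}. Lyapunov
methods for storage networks solve a network-wide program in each slot, and
guarantee an additive gap of order $1/S$ \cite{QCYR}. For random allocation on
a cycle, the strategy of \cite{BF} keeps the imbalance polylogarithmic, but it
is nonlocal. On the other hand, nonlinear local rules give logarithmic bounds
in clock synchronization \cite{LLW} and in packet forwarding on paths
\cite{DLNO,PR}. These rules compare the states of neighboring nodes, and their
inputs obey deterministic rate constraints. The rule studied here makes no such
comparison, and its input is white noise.

The contributions of this paper, for independent Brownian net generations, are:
\begin{itemize}
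\item a droop rule for the line that uses no messages, no memory other than the
battery, and no knowledge of $\mu$ or $\sigma$;
\item upper and lower bounds on its cost that match up to constants in the
exponent, from zero up to polynomially small over-provisioning
(Theorems \ref{thm:upper} and \ref{thm:lower});
\item a polynomial lower bound, at small over-provisioning, for
translation-invariant linear controllers of fixed range and order
(Theorem \ref{thm:linear});
\item an extension of the upper bound to rings and, with local bookkeeping and
private randomness, to radial networks (Corollary \ref{cor:radial}).
\end{itemize}
Sections \ref{sec:model}, \ref{sec:rule} and \ref{sec:overview} contain the
model, the rule and the conclusions, and do not depend on the proofs.

\section{Model and Problem Formulation}
\label{sec:model}

We use the continuous-time version of the one-dimensional model of \cite{KMTZ}.
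The nodes are the integers. The cumulative net generation at node $i$ is
\[
Z_i(t)=\mu t+\sigma\xi_i(t),
\]
where the $\xi_i$ are independent standard Brownian motions, taken two-sided
for convenience. The drift $\mu\ge0$ measures over-provisioning. Node $i$
stores energy $B_i(t)\in[0,S]$, and the line $(i,i+1)$ carries power
$F_i(t)\in[-C,C]$. The network has no cycles, so the DC power flow equations
impose nothing beyond conservation of energy:
\begin{equation}\label{eq:balance}
\de B_i=\de Z_i+(F_{i-1}-F_i)\,\de t+\de W_i^--\de W_i^+,\qquad B_i(0)=0 .
\end{equation}
The nondecreasing processes $W_i^-$ and $W_i^+$ are the cumulative fast
generation and the cumulative dumped energy. The cost of a
translation-invariant scheme is
\[
\etot=\limsup_{T\to\infty}\frac1T\,\E\, W_0^-(T).
\]
Line limits are hard, so the overload term in the cost of \cite{KMTZ} vanishes.
Summing over unit time slots gives a feasible trajectory of the slotted model,
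with i.i.d.\ ${\sf N}(\mu,\sigma^2)$ inputs and no larger cost. Our controller,
however, acts continuously within each slot.

The design problem is the following.

\emph{Choose a curve $H:[0,S]\to[-C,C]$ that makes $\etot$ small when every
node sets $F_i=H(B_i)$, uses fast generation only when its battery is empty,
and dumps energy only when its battery is full.}

The results are expressed through the dimensionless quantities
\begin{equation}\label{eq:NLambda}
N=\frac{CS}{\sigma^2},\qquad
\Lambda=\min\Big\{N^{1/3},\ \log\max\big(C/\mu,\,N^4\big)\Big\},
\end{equation}
with $C/0=\infty$. The letters $c$ and $\kappa$ denote small and large positive
universal constants, which may change from line to line. Throughout, $N$
exceeds a universal constant $N_0$.

\section{Droop Design}
\label{sec:design}

\subsection{The exponential rule}
\label{sec:rule}

We study the rule
\begin{equation}\label{eq:rule}
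F_i=C\exp\{B_i/S-1\}.
\end{equation}
Put $u_i=B_i/S-1/2$ and measure time in units of $\sqrt e\,S/C$. After Brownian
rescaling, Eq.~\eqref{eq:balance} becomes
\begin{equation}\label{eq:u}
\de u_i=(e^{u_{i-1}}-e^{u_i}+\nu)\,\de t+\beta\,\de\xi_i+\de L_i-\de U_i,
\qquad \beta^2=\frac{\sqrt e}{N},\quad \nu=\frac{\sqrt e\,\mu}{C}.
\end{equation}
Here $|u_i|\le1/2$. The continuous nondecreasing processes $L_i$ and $U_i$ grow
only when $u_i=-1/2$ and $u_i=1/2$, respectively. The drift and the two-sided
reflection map \cite{KLRS} are Lipschitz, so Picard iteration gives a unique
solution. The cost $\etot$ is $C/\sqrt e$ times the long-run growth rate of
$\E L_0$. We will also use the small parameter
\[
\delta=(16\beta)^{2/3}=\Theta(N^{-1/3}).
\]

\subsection{The surrogate system}

As in \cite{KMTZ}, we first remove the storage limits. The resulting system is
nonlinear, but it has an explicit solution. Let $P_0\equiv1$ and, for $i\ge1$
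and $t>0$,
\[
P_i(t)=\int_0^te^{\beta\xi_i(s)}P_{i-1}(s)\,\de s,\qquad
y_i(t)=\log\frac{P_i'(t)}{P_i(t)} .
\]
Since $y_i=\beta\xi_i+\log P_{i-1}-\log P_i$, we have
\begin{equation}\label{eq:y}
\de y_i=(e^{y_{i-1}}-e^{y_i})\,\de t+\beta\,\de\xi_i,\qquad i\ge2 .
\end{equation}

The \emph{polymer} $Q_{n,T}$ is the random probability measure on sequences
$0=\tau_0<\tau_1<\dots<\tau_n=T$ with density proportional to
\[
\exp\Big\{\beta\sum_{i=1}^{n-1}\xi_i(\tau_i)\Big\}.
\]
We call $\xi$ its environment, $\beta$ its strength and $T/n$ its slope.
Brackets $\<\cdot\>$ denote averages over the polymer, while $\E$, $\prob$ and
$\|\cdot\|_p$ refer to the environment. The normalizing constant of $Q_{i+1,t}$
is $P_i(t)$. Reversing both time and the order of the indices therefore gives
\begin{equation}\label{eq:reverse}
1-\frac{P_i(t-s)}{P_i(t)}=Q_{i+1,t}(\tau_i\ge t-s)
\ \stackrel{\rm d}{=}\ Q_{i+1,t}(\tau_1\le s).
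\end{equation}

\begin{lemma}\label{lem:basic}
The polymer has the following properties.
\begin{enumerate}
\item[(a)] Given $\tau_k=x$ and $\tau_l=x'$, the points in between are
independent of the others. They form a translate of a polymer with parameters
$(l-k,x'-x)$, which depends only on the $\xi_i$ with $k<i<l$.
\item[(b)] In any continuous environment, this conditional law increases
stochastically when $x$ or $x'$ increases, and when nondecreasing functions are
added to the $\xi_i$.
\item[(c)] In distribution, $Q_{n,T}$ is the image under $\tau\mapsto\tau T/n$
of the polymer $Q_{n,n}$ with strength $\beta\sqrt{T/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the product form of the density, and (c) from Brownian
scaling. In (b), the old and new densities $f_1,f_2$ satisfy
$f_2(\tau\vee\tau')f_1(\tau\wedge\tau')\ge f_2(\tau)f_1(\tau')$, because
coordinatewise maxima and minima of increasing sequences are increasing. By the
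Holley--Preston inequality \cite{Preston}, this implies that $f_2$
stochastically dominates $f_1$.
\end{proof}

\section{Overview of Results}
\label{sec:overview}

Theorems \ref{thm:upper} and \ref{thm:lower} show that, for $N\ge N_0$ and
$0\le\mu\le CN^{-4}$, the rule \eqref{eq:rule} satisfies
\begin{equation}\label{eq:main}
C\exp\Big\{-\frac{\kappa N}{\Lambda^2}\Big\}\ \le\ \etot\ \le\
C\exp\Big\{-\frac{cN}{\Lambda^2}\Big\}.
\end{equation}
The upper bound holds for every $\mu\ge0$. Table \ref{table} compares this
performance with that of other schemes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|c}
\hline
Scheme & Information used & $\mu=0$ & $\mu=CN^{-a}$\\ \hline
Linear, fixed range and order & nearby nodes & $O(\log N)$ & $O(\log N)$\\
Exponential droop & own battery & $\Theta(N^{1/3})$ & $\Theta(N/\log^2N)$\\
LQ scheme \cite{KMTZ} & whole network & $\Omega(N^{1/2})$ & $\Omega(N/\log N)$\\
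Any scheme & unrestricted & $O(N^{2/3})$ & $O(N)$\\ \hline
\end{tabular}
\caption{\small The exponent $\log(C/\text{cost})$ on the line; larger is
better. Here $a\ge4$ is fixed. The first row uses the cost \eqref{eq:lincost}
and needs $a$ large in terms of the range and order. The third row is for the
slotted model, under the conditions of \cite{KMTZ}. The last row follows from
known cutset arguments, recalled in Section \ref{sec:any}.}
\label{table}
\end{table}

With polynomially small over-provisioning, giving up all communication costs at
most a factor $O(\log^2N)$ in the exponent. This margin is far too small to
help an isolated battery, which needs $\mu$ of order $\sigma^2/S=C/N$. With no
over-provisioning, the droop rule has a smaller exponent than the LQ scheme.
Its cost is nevertheless stretched-exponential in $N$, as is the optimal cost.
We do not claim that \eqref{eq:rule} is the best communication-free rule, and
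we make no attempt to optimize constants.

The following heuristic explains \eqref{eq:main}. In Eq.~\eqref{eq:u}, a level
$u$ travels to the right at speed $e^u$. A bump of height $h$ spread over
$\ell$ nodes therefore steepens and dissipates in time $\ell/h$. In that time,
the noise changes the average level of $\ell$ nodes by about $\beta/\sqrt h$.
The two effects balance at $h\approx\delta$, \emph{independently of $\ell$}.
A taller bump has probability about $\exp\{-(h/\delta)^3\}$. A battery empties
when negative bumps at many scales add up. If $K$ dyadic scales contribute
$1/K$ each, the probability is $\exp\{-\Theta(N/K^2)\}$. Over-provisioning
suppresses the scales beyond a power of $C/\mu$. In any case, fluctuations
longer than $2^K$ can be removed at a cost exponentially small in $K$. This
leads to $K\approx\Lambda$.

Several ingredients of the proof have precedents. Hwa and Kardar \cite{HK}
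predicted that a nonlinear drift gives roughness exponent zero in a
one-dimensional driven sandpile. The link between an exponential flux and a
polymer comes from O'Connell and Yor \cite{OY}, whose noise acts on the flows
and conserves mass. Ground states in a Brownian potential were analyzed by
Otto, Palmieri and Wagner \cite{OPW} and by Dembin, Elboim and Peled
\cite{DEP}, building on \cite{DEHP}; see also \cite{OP}. From \cite{OPW} we
borrow the self-improving concentration estimate and the use of monotonicity to
bin endpoints. Those works have a quadratic energy and an exact shear symmetry,
which our polymer lacks. We replace the shear by a change of time. We then
control the accumulation of slope over all scales at one endpoint, from above
and from below.

\section{Performance of the Droop Scheme}
\label{sec:performance}

We first bound the transverse fluctuations of a polymer. We then show that the
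surrogate system stays within the storage limits on a very large space-time
square. Finally we compare it with the actual system.

\subsection{A single scale}

Consider $Q_{n,n}$ with a variable strength $b$. Let $\<\cdot\>_0$ be the
average at strength zero, under which $\tau_1,\dots,\tau_{n-1}$ are uniform
order statistics. Define
\begin{equation}\label{eq:free}
\Psi_b=\log\Big\<\exp\Big\{b\sum_{i=1}^{n-1}
\big[\xi_i(\tau_i)-\xi_i(i)\big]\Big\}\Big\>_0,\qquad \Phi(b)=\E\Psi_b .
\end{equation}
The function $\Phi$ is convex and even, and $\Phi(0)=0$. Lemma \ref{lem:free}
in the appendix shows that
\begin{equation}\label{eq:apriori}
\Phi(b)\le\kappa\delta n\qquad\text{for }0\le b\le\delta^{3/2}
\text{ and }2\le n\le e^{c_0/\delta},\quad c_0=1/24 .
\end{equation}
For $0\le t<n$, we measure the displacement of the polymer by
\[
Y_t=\sum_{i=1}^{n-1}\big(\ind\{\tau_i\le t\}-\ind\{i\le t\}\big),\qquad
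G_t(\lambda)=\log\<e^{\lambda Y_t}\>.
\]

\begin{lemma}\label{lem:tilt}
Let $2\le n\le e^{c_0/\delta}$, $0<b\le\delta^{3/2}/8$ and $0<\lambda\le1/2$.
\begin{enumerate}
\item[(i)] Let $f:[0,n]\to[-1,1]$ have integral zero, and put
$z=n^{-1}\int_0^ne^{\lambda f}$. Then
\[
\Big|\E\log\big\<e^{\lambda\sum_{i=1}^{n-1}f(\tau_i)}\big\>-(n-1)\log z\Big|
\le\kappa\lambda\delta n .
\]
\item[(ii)] If $p\ge2$ and $\delta p^{1/3}\le\lambda$, then
$\|G_t(\pm\lambda)_+\|_p\le\kappa(1+\lambda^2n)$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: change of time.} In this step we only assume
$b\le\delta^{3/2}/2$. Note that $1\le z\le1+\lambda^2$. Let $\psi$ be the
inverse of the map $t\mapsto z^{-1}\int_0^te^{\lambda f}$. It maps $[0,n]$ onto
itself, and $e^{-2\lambda}\le\psi'\le e^{2\lambda}$. Substituting
$\tau_i\to\psi(\tau_i)$ gives
\begin{equation}\label{eq:timechange}
\log\big\<e^{\lambda\sum_if(\tau_i)}\big\>
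=(n-1)\log z+\Gamma+\widetilde\Psi-\Psi_b .
\end{equation}
Here $\widetilde\Psi$ is $\Psi_b$ evaluated in the environment
$\xi_i\circ\psi$, and $\Gamma=b\sum_i[\xi_i(\psi(i))-\xi_i(i)]$ is a centered
Gaussian with variance at most $4b^2\lambda n^2$.

In distribution, $\xi_i\circ\psi$ is $e^{-\lambda}\xi_i$ plus an independent
centered process, and $e^\lambda\xi_i$ is $\xi_i\circ\psi$ plus an independent
centered process. Since $\Psi_b$ is convex in the environment, the conditional
Jensen inequality yields
\begin{equation}\label{eq:convexorder}
\Phi(be^{-\lambda})\le\E\widetilde\Psi\le\Phi(be^\lambda),\qquad
\big\|\big(\widetilde\Psi-\Phi(be^\lambda)\big)_+\big\|_p\le v(be^\lambda),
\end{equation}
where $v(b)=\|\Psi_b-\Phi(b)\|_p$. By convexity of $\Phi$ and
\eqref{eq:apriori},
\[
|\Phi(be^{\pm\lambda})-\Phi(b)|\le(e^\lambda-1)\,\Phi(2b)
\le\kappa\lambda\delta n .
\]
This proves (i).

Now take $f=\pm(\ind_{[0,t]}-t/n)$, so that $\sum_if(\tau_i)$ differs from
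$\pm Y_t$ by at most $1$. If $\delta p^{1/3}\le\lambda$, then
$pb^2\le\lambda^3$, and hence $\|\Gamma\|_p\le\kappa\lambda^2n$.
Eqs.~\eqref{eq:timechange} and \eqref{eq:convexorder} give
\begin{equation}\label{eq:Gv}
\|G_t(\pm\lambda)_+\|_p\le\kappa(1+\lambda^2n)+v(b)+v(be^\lambda).
\end{equation}

\emph{Step 2: concentration.} The Maurey--Pisier inequality \cite{Pisier}
states that a smooth function $X$ of Gaussian white noise satisfies
$\|X-\E X\|_p\le\kappa\sqrt p\,\big\||\nabla X|\big\|_p$. In our case
\[
|\nabla\Psi_b|^2
=b^2\sum_i\int_0^n\big\<\ind\{\tau_i\le t\}-\ind\{i\le t\}\big\>^2\de t
\le b^2\int_0^n\<|Y_t|\>\,\de t,
\]
because all nonzero terms of $Y_t$ have the same sign. In particular,
$v(b)\le\kappa\sqrt p\,bn$ for every $b>0$.

Put $\lambda_0=\delta p^{1/3}$ and $A=1+\lambda_0^2n$. Jensen's inequality gives
\[
\lambda_0\<|Y_t|\>\le\log2+G_t(\lambda_0)_++G_t(-\lambda_0)_+ .
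\]
Using \eqref{eq:Gv} and $pb^2n/\lambda_0\le A$, we obtain
$v(b)^2\le\kappa A\,[A+v(b)+v(be^{\lambda_0})]$. Hence
\[
v(b)\le\kappa A+\tfrac12v(be^{\lambda_0})\qquad\text{for }b\le\delta^{3/2}/2 .
\]
Starting from $b\le\delta^{3/2}/4$, we can iterate this inequality
$k=\lfloor(\log2)/\lambda_0\rfloor+1$ times and then use the crude bound on
$v$. The result is
\[
v(b)\le\kappa A+\kappa2^{-k}\lambda_0^{3/2}n\le\kappa A .
\]
For $b\le\delta^{3/2}/8$ this applies to both $b$ and $be^\lambda$, so
\eqref{eq:Gv} implies (ii).
\end{proof}

\begin{lemma}\label{lem:width}
Let $2\le n\le e^{c_0/\delta}$, $0<T\le4n$ and $0<k<n$. There is a function
$s\ge0$ of $\xi_1,\dots,\xi_{n-1}$ such that $\E e^{s^3}\le2$ and
\[
Q_{n,T}\Big(|\tau_k-kT/n|>\kappa n(\delta s+n^{-1/4})\Big)\le2e^{-\sqrt n}.
\]
\end{lemma}
\begin{proof}
By scaling, we may take $T=n$ and $b\le2\beta=\delta^{3/2}/8$. For an integer
$p\ge2$, put $\lambda=\delta p^{1/3}+n^{-1/4}$ and $x=\kappa_1\lambda n$, where
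$\kappa_1\ge2$ is a large constant. We claim that
\begin{equation}\label{eq:quantile}
Q_{n,n}(|\tau_k-k|>x)\le2e^{-\sqrt n}
\end{equation}
with probability at least $1-2e^{-p}$. This is trivial if $\lambda>1/2$.
Otherwise, note that $\tau_k<k-x$ implies $Y_{k-x}\ge x$, and that $\tau_k>k+x$
implies $Y_{k+x}\le-x$. (If one of these times lies outside $[0,n)$, the
corresponding event is empty.) By Lemma \ref{lem:tilt}(ii) and Markov's
inequality, both $G_{k-x}(\lambda)$ and $G_{k+x}(-\lambda)$ are at most
$\kappa\lambda^2n$ with probability at least $1-2e^{-p}$. The Chernoff bound
then gives \eqref{eq:quantile}, since $\lambda^2n\ge\sqrt n$.

Let $p_*$ be the least $p$ for which \eqref{eq:quantile} holds. Then
$\prob(p_*>p)\le2e^{-p}$, and we can take $s=(cp_*)^{1/3}$.
\end{proof}

\subsection{Many scales}

Fix $\eta=1/100$.

\begin{lemma}\label{lem:endpoint}
There are universal constants $m$ and $c_1>0$ with the following property. If
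$4m\le n\le e^{c_1/\delta}$ and $|T/n-1|\le\eta$, then
\[
\prob\Big(0.9\,\eta\le Q_{n,T}(\tau_1\le\eta)\le1.1\,\eta\Big)
\ge1-\exp\{-cN/\log^2n\}.
\]
\end{lemma}
\begin{proof}
The integer $m$ will be taken large, and $c_1\le c_0$ small. Let $n_j=m2^j$,
and let $J$ be the largest index with $n_J<n$. Then $J\le2\log n$ and
$\delta J\le2c_1$. Define
\[
x_j=\frac{\tau_{n_j}}{n_j},\qquad e_j=x_j-x_{j+1},\qquad
h_j=x_j-\tfrac13x_{j-1}-\tfrac23x_{j+1}=\tfrac13(2e_j-e_{j-1}).
\]
Thus $n_je_j$ is the deviation of $\tau_{n_j}$ from the chord between the
indices $0$ and $n_{j+1}$. Likewise, $n_jh_j$ is its deviation from the chord
between $n_{j-1}$ and $n_{j+1}$. We call $k_j=\lfloor x_j/\delta\rfloor$ the
bin of $x_j$.

\emph{Step 1: typical paths.} Condition on $x_{j-1}$ and $x_{j+1}$, in the
range
\begin{equation}\label{eq:range}
|x_{j+1}-1|\le3\eta,\qquad 0\le x_{j-1}\le2+6\eta .
\end{equation}
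By Lemma \ref{lem:basic}(b), the piece of polymer between them is
stochastically bounded by the two pieces whose endpoints are the lower ends,
respectively the upper ends, of the two bins. Both have slope in $[1/2,2]$.
Apply Lemma \ref{lem:width} to each, and let $s_j(k_{j-1},k_{j+1})$ be the
larger of the two resulting variables. Then
\begin{equation}\label{eq:hj}
|h_j|\le\kappa\big(\delta+\delta s_j(k_{j-1},k_{j+1})+n_j^{-1/4}\big),
\end{equation}
except with conditional $Q_{n,T}$-probability $4e^{-\sqrt{n_j}}$. Conditioning
only on $x_{j+1}$, in the same range, gives in the same way
\begin{equation}\label{eq:ej}
|e_j|\le\kappa\big(\delta+\delta s_j'(k_{j+1})+n_j^{-1/4}\big).
\end{equation}
For fixed bins, $s_j$ depends only on the $\xi_i$ with $n_{j-1}<i<n_{j+1}$, and
$s'_j$ only on those with $i<n_{j+1}$. Each of these variables satisfies
$\E e^{s^3}\le4$.

We also apply Lemma \ref{lem:width} to the whole polymer, with $k=n_J\ge n/2$.
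After discarding a set of environments of probability $e^{-cN}$, we get
$|x_J-1|\le2\eta$ except with $Q_{n,T}$-probability $2e^{-\sqrt n}$.

Call a path \emph{typical} if $|x_J-1|\le2\eta$, and if \eqref{eq:hj} and
\eqref{eq:ej} hold whenever the relevant endpoints are in the range
\eqref{eq:range}. For large $m$, the other paths have total mass at most
$\eta^2$.

\emph{Step 2: a union bound over bins.} Suppose that a typical path has
$|x_0-1|>3\eta$. Let $\ell<J$ be the largest index with $|x_\ell-1|>3\eta$, and
put $D=\sum_{\ell\le j<J}|e_j|$. Then $D>\eta$. Since $x_{j-1}\le2x_j$, the
condition \eqref{eq:range} holds for $\ell<j<J$. Summing
$|e_j|\le\frac12|e_{j-1}|+\frac32|h_j|$ gives
\[
D\le2|e_\ell|+3\sum_{\ell<j<J}|h_j|
\le\kappa\big(\delta J+m^{-1/4}+\delta\Sigma\big),
\qquad \Sigma=s'_\ell+\sum_{\ell<j<J}s_j .
\]
We choose $m$ and $c_1$ so that $\kappa(\delta J+m^{-1/4})\le\eta/2$. The
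integer $V=\lceil D/\delta\rceil$ then satisfies
\begin{equation}\label{eq:witness}
V\ge\eta/\delta\ge J,\qquad \sum_{\ell\le j<J}|k_j-k_{j+1}|\le2V,\qquad
\Sigma\ge cV .
\end{equation}

Fix $V$. There are at most $J$ choices of $\ell$, at most $2/\delta$ choices of
$k_J$, and at most $3^Je^{2V}$ choices of the differences $k_j-k_{j+1}$. This
makes at most $e^{\kappa V}$ choices in all. For each choice, split the terms
of $\Sigma$ according to the parity of their index. The terms within a class
are independent. If $\Sigma\ge cV$, H\"older's inequality shows that the sum of
their cubes is at least $cV^3/J^2$ in one of the classes. Therefore
\[
\prob(\Sigma\ge cV)\le2\cdot4^J\exp\{-cV^3/J^2\}.
\]
Since $V/J\ge\eta/(2c_1)$, the last exponent dominates $\kappa V$ when $c_1$ is
small. Summing over $V\ge\eta/\delta$, we find that \eqref{eq:witness} has a
solution with probability at most $\exp\{-c/(\delta^3J^2)\}$. Hence, with
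probability at least $1-\exp\{-cN/\log^2n\}$,
\begin{equation}\label{eq:taum}
Q_{n,T}\big(|\tau_m/m-1|>3\eta\big)\le\eta^2 .
\end{equation}

\emph{Step 3: the last $m$ points.} Since $m$ is a constant, we have
$\beta\sum_{i<m}\sup_{[0,2m]}|\xi_i|\le\eta/2$ with probability at least
$1-e^{-cN}$. On this event, given $\tau_m=x\le2m$, the conditional probability
of $\{\tau_1\le\eta\}$ is within a factor $e^{\pm\eta}$ of
$1-(1-\eta/x)^{m-1}$. If $m\ge1/\eta$ and $|x/m-1|\le3\eta$, the latter lies
between $\eta(1-5\eta)$ and $\eta(1+4\eta)$. Together with \eqref{eq:taum},
this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:square}
There is a universal $c_2\in(0,1)$ such that, for every integer $M$ with
$m\le M\le e^{c_2N^{1/3}}$,
\[
\prob\Big(|y_i(t)|<\tfrac12\ \text{ for all }i,t\in[400M,401M]\Big)
\ge1-\exp\{-cN/\log^2M\}.
\]
\end{lemma}
\begin{proof}
Let $t_l=l\eta$. Consider the event that, for all nodes $i$ of the square and
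all $t_l\in[400M-1,401M+1]$,
\[
0.9\,\eta\le1-\frac{P_i(t_{l-1})}{P_i(t_l)}\le1.1\,\eta,
\]
and $\beta\xi_i$ oscillates by at most $\eta$ on $[t_l,t_{l+2}]$. By
\eqref{eq:reverse} and Lemma \ref{lem:endpoint}, this event fails with
probability at most $\kappa M^2\exp\{-cN/\log^2M\}$. The prefactor can be
absorbed for small $c_2$, because $\log^3M\le c_2^3N$.

Assume the event holds, and let $t\in[t_l,t_{l+1}]$. Since
$P_i'=e^{\beta\xi_i}P_{i-1}$ and $P_{i-1}$ is increasing,
\[
e^{-\eta}\,\frac{P_i(t_l)-P_i(t_{l-1})}{\eta}\le P_i'(t)\le
e^{\eta}\,\frac{P_i(t_{l+2})-P_i(t_{l+1})}{\eta}.
\]
Dividing by $P_i(t)$ gives
$0.9\,e^{-\eta}(1-1.1\eta)\le e^{y_i(t)}\le1.1\,e^\eta(1-1.1\eta)^{-2}$, which
implies $|y_i(t)|<1/2$.
\end{proof}

\subsection{Restoring the storage limits}

\begin{theorem}\label{thm:upper}
Consider the line with independent Brownian net generations. For $N\ge N_0$ and
every $\mu\ge0$, the rule \eqref{eq:rule} achieves
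$\etot\le C\exp\{-cN/\Lambda^2\}$.
\end{theorem}
\begin{proof}
Take $M$ as in Lemma \ref{lem:square}, and any starting time $t_0\ge0$.
Translate the surrogate system so that its square covers the nodes $0,\dots,M$
and the times $[t_0,t_0+M]$, and drive it with the same noise as $u$. Let
$\mathcal G$ be the event of Lemma \ref{lem:square}.

The difference $D_i=y_i-u_i$ is continuous and has bounded variation. On
$\mathcal G$ we have $D_i\le1$. Moreover, $D_i>0$ whenever $L_i$ grows, and
$D_i<0$ whenever $U_i$ grows. Put $\bar\nu=\min(\nu,1)$ and
$a_i=(e^{y_i}-e^{u_i})_+\le\sqrt e\,(D_i)_+$. Subtracting \eqref{eq:u} from
\eqref{eq:y} gives, on $\mathcal G$,
\[
\de(D_i)_+\le\big(a_{i-1}-a_i-\bar\nu(D_i)_+\big)\de t-\de L_i .
\]
Let $w_i=(1+\bar\nu/4)^i$ and $X=\sum_{i=1}^Mw_i(D_i)_+$. Summation by parts
yields
\[
\de X\le\big(3-\bar\nu X/2\big)\de t-\sum_{i=1}^Mw_i\,\de L_i .
\]
Write $A_1=\sum_{i=1}^Mw_i$ and $A_2=\int_0^Me^{\bar\nu t/2}\de t$. Both are at
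least $(M/2)e^{\bar\nu M/10}$. Integrating, we obtain on $\mathcal G$
\begin{equation}\label{eq:weighted}
\sum_{i=1}^Mw_i\int_{t_0}^{t_0+M}e^{\bar\nu(t-t_0)/2}\,\de L_i(t)
\le A_1+3A_2 .
\end{equation}

To handle the complement of $\mathcal G$, apply It\^o's formula to
$(\frac12-u_i)^2$. This gives
\[
2\big(L_i(t+1)-L_i(t)\big)\le1+2\sqrt e+\beta^2
+2\beta\Big|\int_t^{t+1}(\tfrac12-u_i)\,\de\xi_i\Big|,
\]
so that $\|L_i(t+1)-L_i(t)\|_2\le\kappa$. By the Cauchy--Schwarz inequality,
$\mathcal G^c$ contributes at most $\kappa A_1A_2\prob(\mathcal G^c)^{1/2}$ to
the expectation of the left side of \eqref{eq:weighted}. We now use translation
invariance, divide by $A_1A_2$, and average over $t_0$. The result is
\begin{equation}\label{eq:Mbound}
\frac{\etot}{C}\le\frac8M\,e^{-\bar\nu M/10}+\kappa\exp\{-cN/\log^2M\}.
\end{equation}

Let $x=\max(C/\mu,N^4)$, so that $\bar\nu\ge1/x$. If
$x^2+1\le e^{c_2N^{1/3}}$, take $M=\lceil x^2\rceil$. Then $\bar\nu M\ge N^4$
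and $\log M\le3\Lambda$. Otherwise take $M=\lfloor e^{c_2N^{1/3}}\rfloor$. Then
$\Lambda\ge cN^{1/3}$, and the right side of \eqref{eq:Mbound} is at most
$e^{-cN^{1/3}}$. The theorem follows in both cases.
\end{proof}

\section{Extension to rings and radial networks}

The proof of Theorem \ref{thm:upper} involves only $M+1$ consecutive nodes. It
therefore applies to finite networks, where we take $\etot$ to be the average
cost per node.

\begin{corollary}\label{cor:radial}
Consider $n$ nodes with storage $S$, independent Brownian net generations as
above, and lines of capacity $C$. Let $N\ge N_0$ and $\mu\ge0$.
\begin{enumerate}
\item[(a)] On a ring with controllable flows, the rule \eqref{eq:rule} achieves
$\etot\le C(e^{-cN/\Lambda^2}+\kappa/n)$.
\item[(b)] On a tree of maximum degree $\Delta$, there is a scheme without
messages, using $\Delta$ registers and private randomness at each node, that
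achieves $\etot\le C(\Delta e^{-cN/\Lambda^2}+\kappa/n)$. Here $\Lambda$ is
computed with $\mu/\Delta$ in place of $\mu$, and the flow on a line is the
difference of the exports chosen by its two ends.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), Eq.~\eqref{eq:Mbound} remains valid when $M<n$; we drive the surrogate
nodes outside the square by independent noise. Use the smaller of $n-1$ and the
previous choice of $M$. If $n\le m$, the bound $\etot\le\kappa C$ suffices.

For (b), divide each battery into $\Delta$ compartments of size $S/\Delta$.
Compartment $l$ of node $i$ receives the input
$Z_i/\Delta+\sigma\Delta^{-1/2}(\zeta_{il}-\bar\zeta_i)$, where the
$\zeta_{il}$ are private Brownian motions and $\bar\zeta_i$ is their average.
These inputs sum to $Z_i$. They are independent Brownian motions with drift
$\mu/\Delta$ and variance $\sigma^2/\Delta$, so $N$ is unchanged.

Arrange the $n\Delta$ compartments in a ring along a depth-first tour of the
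tree, placing the spare compartments of each node consecutively within one
visit. Apply (a) to this ring. The tour crosses each line once in each
direction, so the net flow is a difference of two numbers in $[0,C]$.
\end{proof}

\section{Performance limits}
\label{sec:limits}

\subsection{The droop scheme}

\begin{theorem}\label{thm:lower}
Consider the line with independent Brownian net generations. For $N\ge N_0$ and
$0\le\mu\le CN^{-4}$, the rule \eqref{eq:rule} has
$\etot\ge C\exp\{-\kappa N/\Lambda^2\}$.
\end{theorem}

We first show that the environment can bend the polymer at a single scale, with
the probability suggested in Section \ref{sec:overview}.

\begin{lemma}\label{lem:bend}
There are universal constants $\gamma\in(0,1/4)$ and $\kappa_2$ with the
following property. Suppose that $\delta^{-2}\le n\le e^{c_0/\delta}$,
$1/4\le T/n\le4$ and $\kappa_2\delta\le\lambda\le\gamma$. Then, for some
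deterministic integer $k\in[\gamma n,n)$,
\[
\E\,Q_{n,T}\Big(\frac{\tau_k}{k}\ge\Big(1+\frac{\lambda}{500}\Big)\frac Tn\Big)
\ge\exp\{-\kappa\lambda^3/\delta^3\}.
\]
\end{lemma}
\begin{proof}
By scaling, we may take $T=n$ and $\delta^{3/2}/32\le b\le\delta^{3/2}/8$. Note
that $\lambda n\ge\lambda^2n\ge\kappa_2^2$ is large. Let
\[
X=-\frac1n\int_0^nY_t\,\de t=\sum_{i=1}^{n-1}\Big(\frac{\tau_i}{n}-\frac12\Big).
\]
We apply Lemma \ref{lem:tilt}(i), with
$z=\sinh(\lambda/2)/(\lambda/2)\ge1+\lambda^2/24$. For large $\kappa_2$, it
gives $\E\log\<e^{\lambda X}\>\ge\lambda^2n/100$.

Next we confine this tilt to a tube. Let $w=\lceil A\lambda n\rceil$, where $A$
is a large constant. Define $X'$ like $X$, with $Y_t$ clipped to $[-w,w]$. Then
$X-X'\le n^{-1}\int_0^n(-Y_t-w)_+\de t$. By H\"older's inequality,
\[
\log\<e^{2\lambda(X-X')}\>
\le\log2+\frac1n\int_0^n\big(G_t(-2\lambda)-2\lambda w\big)_+\de t .
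\]
We use $(g-x)_+\le g_+^2/x$ and Lemma \ref{lem:tilt}(ii) with $p=2$. The
expectation of the right side is at most $\log2+\kappa\lambda^2n/A$, which is
below $\lambda^2n/100$ for large $A$ and $\kappa_2$. The Cauchy--Schwarz
inequality now gives $\E\log\<e^{2\lambda X'}\>\ge\lambda^2n/100$.

Let $Q'$ be the polymer reweighted by $e^{2\lambda X'}$, with averages
$\<\cdot\>'$. By convexity, $\log\<e^{2\lambda X'}\>\le2\lambda\<X'\>'$. Hence
$\E\<X'\>'\ge\lambda n/200$. Since $w\le2A\lambda n$, it follows that
\[
\frac1n\int_0^n\E\,Q'(-Y_t\ge\lambda n/400)\,\de t\ge\frac1{800A}=:4\gamma .
\]
So there is a time $t\in[2\gamma n,n)$ at which the integrand is at least
$2\gamma$. Put $k=\lfloor t-\lambda n/400\rfloor+1$, which lies in
$[\gamma n,n)$. The event $-Y_t\ge\lambda n/400$ implies
$\tau_k>t\ge(1+\lambda/500)k$.

It remains to remove the reweighting. The clipped value of $Y_t$ is the sum of
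those terms of $Y_t$ with $-w<i-\lfloor t\rfloor\le w$. Therefore $Q'$ is the
polymer in a shifted environment $\xi_i+g_i$, where $g_i'$ equals
$2\lambda/(nb)$ on an interval of length at most $2w$ and vanishes elsewhere.
The Cameron--Martin norm of the shift satisfies
\[
\|g\|^2=\sum_i\int(g_i')^2\le16A\lambda^3/b^2\le\kappa\lambda^3/\delta^3 .
\]
For every functional $q$ with values in $[0,1]$, the Cameron--Martin formula
and the Cauchy--Schwarz inequality give
$\E q(\xi)\ge e^{-\|g\|^2}(\E q(\xi+g))^2$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n=\lfloor\min\{e^{c_0/\delta},(C/\mu)^{1/2}\}\rfloor$. Then $n\ge N^2/4$
and $c\Lambda\le\log n\le\kappa\Lambda$. Put $\lambda=\kappa_3/\log n$, where
$\kappa_3$ is a large constant. For $N\ge N_0$ we have
$\kappa_2\delta\le\lambda\le\gamma$.

\emph{Step 1: bending at all scales.} Start from $n_0=n$. Given $n_j$, put
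$T_j=\frac14(1+\lambda/500)^jn_j$, and let $n_{j+1}$ be the index provided by
Lemma \ref{lem:bend} for $(n_j,T_j)$. Stop at the first $J$ with
$T_J\ge4n_J$. Then $J\le\kappa/\lambda$. For large $\kappa_3$, all indices
satisfy $n_j\ge\gamma^Jn\ge\sqrt n\ge N/2$, so the lemma applies at every step.

Let $q_j=Q_{n_j,T_j}(\tau_{n_{j+1}}\ge T_{j+1})$. By Lemma
\ref{lem:basic}(a),(b),
\[
q:=Q_{n,n/4}(\tau_{n_J}\ge4n_J)\ge\prod_{j<J}q_j .
\]
Each $q_j$ is a nondecreasing function of the increments of the environment.
Harris' inequality therefore gives $\E\prod_jq_j\ge\prod_j\E q_j$. (Apply it to
piecewise linear approximations of the $\xi_i$, and pass to the uniform limit.)
Hence
\begin{equation}\label{eq:q}
\E q\ge p:=\exp\{-\kappa N/\log^2n\},\qquad\text{and so}\qquad
\prob(q\ge p/2)\ge p/2 .
\end{equation}

\emph{Step 2: such an environment forces fast generation.} Fix $t_0\ge4n$, and
read the actual system backward from $t_0$. For $1\le k\le n$ and
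$0\le s\le4n$, put
\begin{align*}
\rho_k(s)&=\exp\{u_{-k}(t_0-s)\},&
\widehat\xi_k(s)&=\xi_{-k}(t_0-s)-\xi_{-k}(t_0),\\
\widehat L_k(s)&=L_{-k}(t_0)-L_{-k}(t_0-s),&
\widehat U_k(s)&=U_{-k}(t_0)-U_{-k}(t_0-s).
\end{align*}
Set $\rho_k(s)=1$ for $s>4n$. Let $\Pi$ be the law of the jump times
$\tau_1<\dots<\tau_n$ of a counting process whose $k$th jump occurs at rate
$\rho_k(s)$. All rates lie in $[e^{-1/2},e^{1/2}]$. Comparison with sums of
exponential variables gives
\begin{equation}\label{eq:Pi}
\Pi(n/4\le\tau_n\le4n)\ge\tfrac12,\qquad
\Pi(\tau_{n_J}\ge4n_J)\le e^{-n_J/2}.
\end{equation}

The density of $\Pi$ is
$\prod_k\rho_k(\tau_k)\exp\{-\int_{\tau_{k-1}}^{\tau_k}\rho_k\}$. For $k<n$ and
$s\le4n$, Eq.~\eqref{eq:u} reads
\[
\log\rho_k(s)+\int_0^s(\rho_{k+1}-\rho_k)
=u_{-k}(t_0)+\beta\widehat\xi_k(s)+\widehat U_k(s)-\nu s-\widehat L_k(s).
\]
Given $\tau_n=T\le4n$, the law $\Pi$ is therefore a polymer in which
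$\beta\xi_k(s)$ is replaced by
$\beta\widehat\xi_k(s)+\widehat U_k(s)-\nu s-\widehat L_k(s)$.

Let $R=\sum_{k<n}\widehat L_k(4n)$. Deleting the last two terms changes
probabilities by a factor of at most $e^{4\nu n^2+R}\le e^{7+R}$. By Lemma
\ref{lem:basic}(b), deleting the $\widehat U_k$ and lowering $T$ to $n/4$ can
only decrease the probability of $\{\tau_{n_J}\ge4n_J\}$. So \eqref{eq:Pi}
implies
\[
e^{-n_J/2}\ge\tfrac12\,e^{-7-R}\,q(\widehat\xi\,).
\]
The $\widehat\xi_k$ are independent Brownian motions. By \eqref{eq:q}, with
probability at least $p/2$,
\[
R\ge N/4-9-\kappa N/\log^2n\ge1 .
\]
Thus $\E L_0$ grows by at least $p/(2n)$ in every time interval of length $4n$.
This gives $\etot\ge cCp/n^2$. The theorem follows, because
$\log n\le\kappa\Lambda\le\kappa N/\Lambda^2$.
\end{proof}

\subsection{Linear local schemes}

We now show that local linear feedback cannot reproduce this performance, even
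with memory and with messages from nearby nodes. A \emph{linear scheme of range
$r\ge1$ and order $d\ge1$} keeps a state $x_i\in\mathbb R^d$ at each node, with
\[
\de x_i=\sum_{|k|\le r}A_kx_{i+k}\,\de t+\sigma\sum_{|k|\le r}g_k\,\de\xi_{i+k}.
\]
The first coordinate of $x_i$ is the deviation $\widetilde B_i$ of the stored
energy from $S/2$. The flow $F_i$ and the quantity $W_i-\mu$, where $W_i$ is
the signed rate of dumping, are fixed linear functions of
$(x_{i+k})_{|k|\le r}$. The first row of the dynamics is the balance equation
\[
\de\widetilde B_i=\de Z_i+(F_{i-1}-F_i-W_i)\,\de t .
\]
We assume that $A(\theta)=\sum_kA_ke^{{\rm i}k\theta}$ is stable for almost
every $\theta$. The real coefficients may depend arbitrarily on $C$, $S$, $\mu$
and $\sigma$. A linear scheme cannot respect hard limits, so we charge it for
its violations in steady state, as in the performance estimates of \cite{KMTZ}:
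\begin{equation}\label{eq:lincost}
\varepsilon_{\rm lin}=\E(W_0)_-+\E(|F_0|-C)_+
+\frac CS\,\E\big(|\widetilde B_0|-S/2\big)_+ .
\end{equation}

\begin{theorem}\label{thm:linear}
Let $D=4rd^2$ and $R=\kappa_4DN$, where $\kappa_4$ is a large universal
constant. If $0\le\mu\le CR^{-32D-4}$, then every linear scheme of range $r$
and order $d$ has $\varepsilon_{\rm lin}\ge CR^{-32D-4}$.
\end{theorem}
\begin{proof}
Choose units in which $C=S=1$, so that $\sigma^2=1/N$. The steady state is
Gaussian. We may assume that $\widetilde B_0$ and $F_0$ have variance at most
$1$, since otherwise $\varepsilon_{\rm lin}\ge c$.

Let $V_B,V_F,V_W$ be the spatial spectral densities of $\widetilde B$, $F$ and
$W$. The spectral density matrix $\mathbf P(\theta)$ of the state solves
$A\mathbf P+\mathbf PA^*+\sigma^2gg^*=0$, where
$g(\theta)=\sum_kg_ke^{{\rm i}k\theta}$. The $(1,1)$ entry of this equation and
the Cauchy--Schwarz inequality give
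\begin{equation}\label{eq:uncertainty}
\frac1{2N}\le|\theta|\sqrt{V_BV_F}+\sqrt{V_BV_W}.
\end{equation}
By Cramer's rule, $V_B$ and $V_F$ are ratios of trigonometric polynomials of
degree at most $rd^2+3r\le D$. They are even, because the coefficients are
real. As functions of $x=\tan(\theta/2)$, they are therefore even rational
functions, with at most $8D$ zeros and poles in total. (If $V_F$ vanishes
identically, we ignore it.)

One of the annuli $R^{-4l-4}<|x|<R^{-4l}$, with $0\le l\le8D$, contains none of
these points. Put $\rho=R^{-4l-2}$, and let $V$ be either $V_B$ or $V_F$.
Factoring $V$ shows that, on $[\rho/R,\rho R]$, it is within a factor $2$ of a
monomial. The degree of this monomial is \emph{even}. If the degree is
nonnegative, we integrate $V$ over $[\rho R/2,\rho R]$. Otherwise it is at most
$-2$, and we integrate over $[\rho/R,2\rho/R]$. In both cases, the bound
$\int_0^1V\,\de x\le\pi$ implies
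\[
V(x)\le\frac{\kappa}{\rho R}\qquad\text{for }\rho\le x\le2\rho .
\]
On this interval $|\theta|\le4\rho$. The first term on the right of
\eqref{eq:uncertainty} is thus at most $\kappa/R\le1/(4N)$, and consequently
$V_W\ge c\rho R/N^2$. Integrating, and using $\rho\ge R^{-32D-2}$, we find that
$W_0$ has standard deviation at least $R^{-32D-3}$. Its mean $\mu$ is smaller
than this, so $\E(W_0)_-\ge cR^{-32D-3}\ge R^{-32D-4}$.
\end{proof}

\subsection{Arbitrary schemes}
\label{sec:any}

For completeness we recall the cutset argument of \cite{KMTZ}, which gives the
last row of Table \ref{table}. Divide time into slots of length $S/C$. The net
generations of the resulting space-time cells are independent Gaussians with
mean $\mu S/C$ and standard deviation $S/\sqrt N$. At most $S$ units of energy
cross each side of a cell. Hence a finite set $\mathcal A$ of cells needs fast
generation at least $-Z(\mathcal A)-S|\partial\mathcal A|$, under any scheme
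that respects the limits.

For $\mu\le C$, a single cell gives $\etot\ge Ce^{-\kappa N}$. For $\mu=0$, we
use the Leighton--Shor estimate \cite{LS}, in the form of
\cite[Theorem 1.6]{DW}. It states that, for i.i.d.\ standard Gaussians $X_v$,
the expected maximum of $\sum_{v\in\mathcal A}X_v/|\partial\mathcal A|$ over
connected sets $\mathcal A\subseteq[-\ell,\ell]^2$ containing the origin has
order $(\log\ell)^{3/4}$. (This estimate takes the place of the order
$\log\ell$ conjectured in \cite{KMTZ}.) For $\ell=\exp\{\kappa N^{2/3}\}$, the
expected fast generation in the box is then at least $S$. Dividing by the size
of the box gives $\etot\ge C\exp\{-\kappa N^{2/3}\}$.

\appendix
\section{A bound on the free energy}

The proof below uses a dyadic polygonal approximation, in the manner of
\cite{LS,OPW}. We penalize absolute second differences, because the gaps of our
polymer have only exponential tails.

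\begin{lemma}\label{lem:free}
If $0\le b\le\delta^{3/2}$ and $2\le n\le e^{1/(24\delta)}$, then the function
$\Phi$ of Eq.~\eqref{eq:free} satisfies $\Phi(b)\le\kappa\delta n$.
\end{lemma}
\begin{proof}
Let $K=\lceil\log_2n\rceil$, so that $\delta K\le1/8$. Put $h_i=\tau_i-i$ for
$i\le n$, and $h_i=0$ for $n<i\le2^K$. For a dyadic interval
$I=[x,x']\subseteq[0,2^K]$ of length at least $2$, let
$d_I=h_{(x+x')/2}-(h_x+h_{x'})/2$. Define
\[
f=\sum_I|d_I|,\qquad
\mathcal H(h)=b\sum_{0<i<2^K}\big[\xi_i(i+h_i)-\xi_i(i)\big].
\]
We will prove the two estimates
\begin{equation}\label{eq:two}
\E\sup_h\big[\mathcal H(h)-8\delta f\big]\le\kappa\delta^2nK,\qquad
\log\<e^{8\delta f}\>_0\le\kappa(\delta n+\delta^2nK).
\end{equation}
Their sum bounds $\Phi(b)$, which gives the lemma.

\emph{First estimate.} For $0\le j\le K$, round the values of $h$ at the
multiples of $2^j$ to the nearest multiple of $\delta2^j$, and let $g^j$ be
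their linear interpolation. Then $g^K=0$. For $j<K$ and each multiple $x$ of
$2^j$, we have $g^j_x-g^{j+1}_x=\delta2^jk_{j,x}$ for an integer $k_{j,x}$. Put
$a_j=\sum_x(1+|k_{j,x}|)$ and $A_j=\sum_{j\le l<K}a_l$. Bounding the rounding
errors gives
\begin{equation}\label{eq:aj}
\delta2^ja_j\le5\delta2^K+\sum_{|I|=2^{j+1}}|d_I| .
\end{equation}
The integer array $(k_{l,x})_{l\ge j}$ determines $g^j$ and $g^{j+1}$. The sum
of $e^{-2A_j}$ over all such arrays is at most $1$, because
$\sum_{k\in\mathbb Z}e^{-2(1+|k|)}<1$.

For a fixed array, $X_j=\mathcal H(g^j)-\mathcal H(g^{j+1})$ is a centered
Gaussian with variance
\[
b^2\sum_i|g^j_i-g^{j+1}_i|\le\delta^44^ja_j .
\]
So the sum over arrays of $\exp\{X_j/(\delta^22^j)-3A_j\}$ has expectation at
most $1$. By Jensen's inequality,
\[
\E\sup_h\big[X_j-3\delta^22^jA_j\big]\le0 .
\]
The remainder $\mathcal H(h)-\mathcal H(g^0)$ is at most
\[
X_*=b\sum_i\sup_{|s|\le\delta/2}\big|\xi_i(i+g_i^0+s)-\xi_i(i+g_i^0)\big| .
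\]
For a fixed array, $\E e^{X_*/\delta^2}\le e^{\kappa n}$. The same argument
then gives $\E\sup_h[X_*-2\delta^2A_0]\le\kappa\delta^2n$. By \eqref{eq:aj},
the subtracted terms add up to at most
\[
8\delta^2\sum_l2^la_l\le\kappa\delta^2nK+8\delta f .
\]
This proves the first estimate in \eqref{eq:two}.

\emph{Second estimate.} Regard $f$ as a convex function of the gaps
$\omega_i=\tau_i-\tau_{i-1}$, $1\le i\le n$. Under $\<\cdot\>_0$, the gaps can
be written as $\omega_i=nE_i/\sum_kE_k$, with independent standard exponential
variables $E_i$. The conditional mean of $E=(E_i)$ given $\omega$ is $\omega$.
Hence $\<e^{8\delta f}\>_0\le\E e^{8\delta f(E)}$.

Each $d_I$ is the inner product of $(\omega_i-1)_{i\le n}$, padded with zeros,
with a Haar vector whose entries on $I$ are $\pm1/2$. These vectors are
orthogonal. Therefore
\[
\E f(E)\le\sum_I\sqrt{|I|}\le\kappa n,\qquad
\max_i|\partial_if|\le K/2,\qquad |\nabla f|^2\le nK .
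\]
The inequality of Bobkov and Ledoux \cite{BL} implies that a Lipschitz function
$\varphi$ of independent standard exponential variables, with
$\max_i|\partial_i\varphi|\le1/2$, satisfies
$\log\E e^{\varphi}\le\E\varphi+\kappa\sup|\nabla\varphi|^2$. Since
$\delta K\le1/8$, it applies to $\varphi=8\delta f$. This gives the second
estimate in \eqref{eq:two}.
\end{proof}

\end{document}
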